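# On the Exceptional Role of Logarithmic Congestion in Stationary Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Elie et al. (2020) analyze approximate Fictitious Play in monotone Mean Field Games with a finite horizon. Their experiment runs a different scheme, in which agents maximize a discounted reward and the belief averages the long run distributions of their past policies. We determine which monotone couplings make this stationary scheme converge for all dynamics. The state space is compact with at least four points, transition densities are positive, continuous and independent of the population, and the coupling is $\mathcal C^1$ and strictly monotone. For logarithmic congestion and every discount factor, the stationary equilibrium density is unique, and the exploitability vanishes if and only if the average learning error does. For every other coupling in this class and every discount factor, we construct dynamics for which the exploitability stays bounded away from zero, even with exact best responses.

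## 1 Introduction

Mean Field Games (MFG) describe large populations of anonymous agents through one representative agent and the distribution of the others (Lasry and Lions 2007; Huang, Malhamé and Caines 2006). Fictitious Play (FP) reduces learning in such a game to a sequence of single-agent problems, each of which can be given to a Reinforcement Learning (RL) algorithm.

Elie et al. (2020) study how the errors of this inner algorithm propagate in first order games with a finite horizon, under the Lasry–Lions monotonicity condition. They then test the method outside that framework. In their Algorithm 2, the learner solves an infinite horizon discounted problem against a fixed density. This density is estimated from long trajectories of the previous policies. The scheme converges numerically in a model with logarithmic congestion, which suggests that the theory extends to it.

There is an obstacle to such an extension. An agent weighs states by its discounted occupation measure, while the crowd occupies them according to an invariant measure. The Lasry–Lions argument needs these two measures to agree.

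We show that the extension holds for the congestion used in the experiment and for no other $\mathcal C^1$ strictly monotone coupling. We consider all positive continuous transition densities on a compact state space with at least four points.

- For logarithmic congestion, a dissipation inequality for Markov kernels replaces monotonicity. It gives uniqueness and convergence with approximate best responses, without any contraction condition or restriction on the discount factor (Theorem 2).
- Every other coupling admits dynamics for which exact FP fails to converge, and dynamics with several stationary equilibria (Theorem 3). The lower bound on the exploitability per time step does not vanish as the discount factor tends to one.

Assumption 1 of Elie et al. requires a bounded coupling, which excludes the logarithm. Hence every $\mathcal C^1$ coupling allowed by that assumption fails, for some dynamics, in the stationary scheme.

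## 2 Background

**Notations.** The state space $\mathcal X$ is a compact metric space, possibly finite, with a reference probability measure $\lambda$ of full support. Integrals over $\mathcal X$ are taken with respect to $\lambda$. We write $\mathcal D$ for the set of positive continuous probability densities, with the uniform norm.

**State dynamics.** An *environment* consists of a compact metric action space $\mathcal A$, a continuous reward $\tilde r(x,a)$, and a positive continuous transition density $p(y|x,a)$. The minimum and maximum of $p$ are denoted by $p_-$ and $p_+$. Policies are stationary, Borel and possibly randomized. By Doeblin's theorem, the transition operator $P_\pi$ of a policy $\pi$ has a unique invariant density $\mu^\pi\in\mathcal D$, and $p_-\le\mu^\pi\le p_+$.

**Reward scheme.** The population acts through a *coupling* $F:\mathcal D\to C(\mathcal X)$, which is a cost. In the notation of Elie et al., $\bar r=-F$. For $\gamma\in(0,1)$ and $x_0\sim\lambda$, set
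$$
\mathbb J(\pi,\mu)=\mathbb E\sum_{t\ge0}\gamma^t\big[\tilde r(x_t,a_t)-F(\mu)(x_t)\big],\qquad 
\Delta(\pi,\mu)=\max_{\pi'}\mathbb J(\pi',\mu)-\mathbb J(\pi,\mu).
$$

**Stationary equilibrium.** A pair $(\pi,\mu)$ is a stationary equilibrium if $\Delta(\pi,\mu)=0$ and $\mu=\mu^\pi$.

The following assumption holds throughout.

**Assumption A.** The coupling $F$ is continuously Fréchet differentiable, and
$$\int (F(\mu)-F(\nu))(\mu-\nu)>0\qquad\text{for all }\mu\ne\nu\text{ in }\mathcal D .$$

We call $F$ *logarithmic* if
$$F(\mu)(x)=\beta\log\mu(x)+V(x)+b(\mu)$$
for some $\beta>0$ and some functions $V$ and $b$. The term $V$ can be moved into $\tilde r$, and $b$ affects no decision.

## 3 Fictitious Play for stationary MFG

We study Algorithm 2 of Elie et al. with exact invariant densities in place of their Monte Carlo estimates.

> **Stationary FP.** Start from a belief $\bar\mu^{(0)}\in\mathcal D$. For $n=0,1,\dots$:
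> 1. Compute an approximate best response $\hat\pi^{(n+1)}$ to $\bar\mu^{(n)}$.
> 2. Let $\hat\mu^{(n+1)}$ be its invariant density.
> 3. Set $\bar\mu^{(n+1)}=\frac n{n+1}\bar\mu^{(n)}+\frac1{n+1}\hat\mu^{(n+1)}$.

The learning error and the exploitability are defined as in their paper:
$$
\ell_n=\Delta(\hat\pi^{(n+1)},\bar\mu^{(n)}),\qquad e_n=\frac1n\sum_{k=1}^n\Delta(\hat\pi^{(k)},\bar\mu^{(n)}).
$$
The scheme is *exact* if $\ell_n=0$ for all $n$. The quantity $(1-\gamma)e_n$ is the exploitability per time step.

## 4 Convergence & non-convergence of stationary FP

Complete proofs are in the Appendix.

### 4.1 Logarithmic congestion

For a policy $\pi$, consider the Markov operator $R_\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t$. It leaves $\mu^\pi$ invariant.

**Lemma 1.** *Let $F$ be logarithmic. Let $\pi$ be a policy, $\nu=\mu^\pi$, $\mu\in\mathcal D\setminus\{\nu\}$ and $h\in(0,1]$. Then $g=F((1-h)\mu+h\nu)-F(\mu)$ satisfies*
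$$\int (g-R_\pi g)\,\mu<0. \tag{1}$$

If $R_\pi g$ is replaced by its limit $\int g\nu$ as $\gamma\to1$, then (1) is the monotonicity condition. The lemma says that, for the logarithm, the inequality survives discounting.

**Theorem 2.** *Let $F$ be logarithmic. In every environment and for every $\gamma\in(0,1)$, there is exactly one stationary equilibrium density $\mu^*$. Moreover,*
$$e_n\to0\quad\Longleftrightarrow\quad\frac1n\sum_{k=1}^n\ell_k\to0,$$
*and in that case $\bar\mu^{(n)}\to\mu^*$ uniformly. For a constant $C$ depending on the environment, $F$ and $\gamma$,*
$$
e_n\le\frac Cn\Big(1+\sum_{k=1}^n k\,\ell_k+\sum_{k=1}^n\|\hat\mu^{(k+1)}-\hat\mu^{(k)}\|_{L^1}\Big). \tag{2}
$$

*Sketch of proof.* Inequality (1) shows that a weighted version of the exploitability contracts over a block of iterations. The error term is the loss of the block's average response against the final belief. Blocks of length one give (2). For longer blocks, a compactness argument shows that the total error vanishes. ∎

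Estimate (2) is the stationary counterpart of the second bound in Theorem 6 of Elie et al., with the $L^1$ distance in place of the Wasserstein distance.

### 4.2 All other couplings

**Theorem 3.** *Suppose that $\mathcal X$ has at least four points and that $F$ satisfies Assumption A but is not logarithmic. Fix $\bar\mu^{(0)}\in\mathcal D$. There is $c>0$ such that the following hold for every $\gamma\in(0,1)$.*

1. *There is an environment with $p_-\ge c(1-\gamma)$ in which exact stationary FP satisfies*
$$(1-\gamma)\,e_n\ge c\,\gamma\qquad\text{for all }n\ge1 .$$
*The beliefs $(\bar\mu^{(n)})_{n\ge1}$ stay a positive distance away from the set of equilibrium densities.*
2. *There is an environment with $p_-\ge c(1-\gamma)$ and at least three stationary equilibrium densities.*

*The action space is a disc in the first case and a segment in the second. In both cases $p$ is affine in the action and the action cost is a positive multiple of $|a|^2$. The optimal action is unique and continuous in the belief.*

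*Sketch of proof.* Perturb a density $m$ into $m(1+\varphi)$. To first order, only the logarithm always ranks the changes in cost across states in the same order as $\varphi$. One reversed pair of states is enough to build a slowly mixing chain in which avoiding the crowd amplifies the perturbation. A second control direction turns this instability into a rotation, which FP follows forever. ∎

The failure is therefore caused neither by learning errors nor by tie-breaking. Combining the two theorems gives the characterization.

**Corollary 4.** *Let $\mathcal X$ have at least four points, let $F$ satisfy Assumption A, and fix $\gamma\in(0,1)$ and $\bar\mu^{(0)}\in\mathcal D$. The following are equivalent:*

1. *$F$ is logarithmic.*
2. *Exact stationary FP has $e_n\to0$ in every environment.*
3. *Every environment has a unique stationary equilibrium density.*

*No bounded coupling has these properties.*

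The last assertion holds because $\log(\mu(x)/\mu(y))$ is unbounded on $\mathcal D$ when $x\ne y$.

### 4.3 Discussion on discount factors close to one

The environments of Theorem 3 depend on $\gamma$, and they mix more slowly as $\gamma\to1$. For strongly monotone Lipschitz couplings on a finite space, this cannot be avoided.

**Proposition 5.** *Let $\mathcal X$ be finite. Suppose that there are $\alpha,C_F>0$ such that, on $\mathcal D$,*
$$\int(F(\mu)-F(\nu))(\mu-\nu)\ge\alpha\|\mu-\nu\|_{L^1}^2,\qquad\|F(\mu)-F(\nu)\|_\infty\le C_F\|\mu-\nu\|_{L^1}.$$
*Then the conclusions of Theorem 2 hold in every environment with $p_->(C_F/\alpha)(1-\gamma)$.*

The linear congestion $F(\mu)=\mu$ is an example. These couplings are bounded, so Theorem 3 applies to them when there are at least four states. The value of $p_-$ needed to guarantee convergence is thus of order exactly $1-\gamma$.

## 5 The congestion experiment

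In the experiment of Elie et al., the state lies on the circle and moves by a controlled drift plus noise. The reward is a function of the position, minus $|a|^2/2$, minus $\log\mu$. With Gaussian noise and a compact interval of actions, the transition density is positive and continuous.

Theorem 2 therefore applies to this model for every time step, every continuous geographic reward and every discount factor, including their choice $\gamma=0.95$. It accounts for the errors of the RL step. It does not account for the finite length of the trajectories or for the histogram estimate of the density.

Theorem 3 does not contradict their finite horizon analysis, and its environments are not those of the experiment. It shows that monotonicity alone cannot justify the stationary algorithm.

## 6 Related work

The closest work is Elie et al. (2020), which builds on Cardaliaguet and Hadikhanloo (2017). Perrin et al. (2020) prove convergence of continuous time FP in monotone games with a finite horizon or a discount. In their discounted case, the mean field is the discounted occupation measure, so the mismatch studied here does not arise. Laurière et al. (2022) survey the different formulations.

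For stationary games, Gomes, Mohr and Souza (2010) obtain uniqueness from monotonicity under the average cost criterion. Cardaliaguet and Porretta (2019) study monotone second order games with a small discount rate. Learning guarantees with an invariant mean field commonly use contraction conditions (Guo et al. 2019; Xie et al. 2020; Akbas et al. 2026). We know of no earlier result that identifies the special role of the logarithm in this setting.

Several of our ideas have precedents. Cycling of FP goes back to Shapley (1964), and Boldrin and Montrucchio (1986) showed that strong discounting permits complicated dynamics in concave growth models. Exploitability serves as a Lyapunov function in Harris (1998) and in Hofbauer and Sandholm (2009). Our passage to a continuous time limit follows the approach of Benaïm, Hofbauer and Sorin (2005) and Leslie and Collins (2006); see Hough (2026) for a recent convergence theorem for monotone operators. The inequality behind Lemma 1 is the classical entropy dissipation of a Markov kernel.

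## 7 Conclusion and future research

Among $\mathcal C^1$ strictly monotone couplings on at least four states, the convergence of FP extends to the stationary discounted scheme for all positive continuous dynamics exactly when the congestion is logarithmic. Two questions remain open. One is the optimal convergence rate in the logarithmic case. The other is which couplings work when the dynamics are restricted to a controlled drift with Gaussian noise.

## Appendix

### A. The dissipation inequality

**Proof of Lemma 1.** Put $\rho=\mu/\nu$. Up to an additive constant, $g=\chi(\rho)$, where $\chi(u)=\beta\log(1-h+h/u)$ satisfies $\chi'<0$. Let $\Theta$ be a primitive of $u\chi'(u)$. For $u,v>0$,
$$u(\chi(u)-\chi(v))-(\Theta(u)-\Theta(v))=\int_v^u(u-s)\chi'(s)\,ds\le0,$$
with equality only if $u=v$.

Let $X$ have density $\nu$ and let $Y\sim R_\pi(X,\cdot)$. Then $Y$ also has density $\nu$, so
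$$\int(g-R_\pi g)\mu=\mathbb E\big[\rho(X)\big(\chi(\rho(X))-\chi(\rho(Y))\big)\big]\le\mathbb E\big[\Theta(\rho(X))-\Theta(\rho(Y))\big]=0 .$$
The law of $(X,Y)$ dominates $\gamma p_-^2\,\lambda\otimes\lambda$, and $\rho$ is continuous and nonconstant. The inequality is therefore strict. ∎

**Proof of Proposition 5.** Appendix B uses only Assumption A and (1), so it suffices to prove (1). Put $v=\mu-\nu$. By invariance of $\nu$, the left side of (1) equals $\int gv-\int(R_\pi g)v$.

Strong monotonicity gives $\int gv\le-\alpha h\|v\|_{L^1}^2$. Each transition contracts signed measures of zero mass by the factor $1-p_-$ in $L^1$. Hence
$$\Big|\int(R_\pi g)v\Big|\le\frac{1-\gamma}{p_-}\|g\|_\infty\|v\|_{L^1}\le\frac{1-\gamma}{p_-}C_F\,h\|v\|_{L^1}^2 ,$$
and (1) follows from the hypothesis on $p_-$. ∎

### B. Proof of Theorem 2

**Stationary laws.** Let $\mathcal S$ be the set of probability measures $\xi$ on $\mathcal X\times\mathcal A$ whose first marginal has density $\mu_\xi=\int p(\cdot|x,a)\,\xi(dx,da)$. By disintegration, these are exactly the measures $\mu^\pi(x)\lambda(dx)\pi(da|x)$.

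The set $\mathcal S$ is convex and weakly compact. Since $p$ is uniformly continuous, $\xi\mapsto\mu_\xi$ is continuous into $\mathcal D$. Its image $\mathcal K$ is compact and convex, so $F$ is Lipschitz on $\mathcal K$.

Let $W_\mu\in C(\mathcal X)$ be the optimal value function against $\mu$. Define
$$D_\mu(x,a)=W_\mu(x)-\tilde r(x,a)+F(\mu)(x)-\gamma\int p(\cdot|x,a)W_\mu\ \ge0,\qquad G_\mu=(1-\gamma)W_\mu+F(\mu).$$
Both are Lipschitz in $\mu\in\mathcal K$ for the uniform norm. For $\zeta\in\mathcal S$, stationarity gives
$$\langle\zeta,D_\mu\rangle=\int G_\mu\,\mu_\zeta-\langle\zeta,\tilde r\rangle. \tag{3}$$

A superscript $\pi$ denotes the average over $a\sim\pi(\cdot|x)$. Since $R_\pi(I-\gamma P_\pi)=(1-\gamma)I$,
$$R_\pi D^\pi_\mu=(1-\gamma)W_\mu-R_\pi\tilde r^\pi+R_\pi F(\mu). \tag{4}$$
The integral of this nonnegative function against $\lambda$ is $(1-\gamma)\Delta(\pi,\mu)$. Its integral against $\mu^\pi$ is $\langle\zeta,D_\mu\rangle$, where $\zeta$ is the stationary law of $\pi$. Therefore
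$$p_-(1-\gamma)\Delta(\pi,\mu)\le\langle\zeta,D_\mu\rangle\le p_+(1-\gamma)\Delta(\pi,\mu). \tag{5}$$
In particular, the continuous function $E(\xi)=\langle\xi,D_{\mu_\xi}\rangle$ vanishes exactly at the stationary equilibria.

**The contraction inequality.** Let $\xi,\zeta\in\mathcal S$ have densities $\mu,\nu$, and let $\pi$ be the policy of $\zeta$. Take $h\in(0,1]$, and put $\mu'=(1-h)\mu+h\nu$, $g=F(\mu')-F(\mu)$ and $\Lambda=p_+/p_-$. By (3) and (4),
$$\langle\xi,D_{\mu'}-D_\mu\rangle=\int R_\pi(D^\pi_{\mu'}-D^\pi_\mu)\,\mu+\int(g-R_\pi g)\,\mu .$$
Since $D_\mu\ge0$ and $\mu\le\Lambda\nu$, the first integral is at most $\Lambda\langle\zeta,D_{\mu'}\rangle$. By (1),
$$\langle\xi,D_{\mu'}\rangle\le E(\xi)+\Lambda\langle\zeta,D_{\mu'}\rangle,\quad\text{strictly if }\mu\ne\nu. \tag{6}$$
Since $(1-h)\Lambda+h\le\Lambda$, it follows that
$$E((1-h)\xi+h\zeta)\le(1-h)E(\xi)+\Lambda\langle\zeta,D_{\mu'}\rangle. \tag{7}$$

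**Uniqueness.** If $\xi$ and $\zeta$ are equilibria with $\mu\ne\nu$, then (6) with $h=1$ gives $\langle\xi,D_\nu\rangle<0$. This is impossible.

**Estimate (2).** Let $\zeta_k$ be the stationary law of $\hat\pi^{(k)}$, and put $\xi_n=\frac1n\sum_{k\le n}\zeta_k$. Write $E_n=E(\xi_n)$, $D_n=D_{\bar\mu^{(n)}}$ and $G_n=G_{\bar\mu^{(n)}}$.

By (5), $E_n$ is comparable to $e_n$, and $\langle\zeta_{n+1},D_n\rangle\le C\ell_n$. For $n\ge1$, the increments of $D_n$ and $G_n$ are at most $C/n$ in uniform norm. For $1\le n<n'$, inequality (7) with $h=1-n/n'$ reads
$$n'E_{n'}\le nE_n+\frac{\Lambda n'}{n'-n}\sum_{k=n+1}^{n'}\langle\zeta_k,D_{n'}\rangle. \tag{8}$$
By (3) and $\langle\zeta_{n+2},D_n\rangle\ge0$,
$$\langle\zeta_{n+1},D_{n+1}\rangle\le\langle\zeta_{n+1},D_n\rangle+\langle\zeta_{n+2},D_{n+1}\rangle+\int(G_{n+1}-G_n)(\hat\mu^{(n+1)}-\hat\mu^{(n+2)}).$$
Inserting this in (8) with $n'=n+1$ and summing gives (2).

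**Vanishing average errors imply $e_n\to0$.** Fix $s_0\in(0,1)$ and a sequence of integers $N$ along which $E_N\to\limsup_n E_n$. For $s\in[s_0,1]$, put
$$\nu^N(s)=\hat\mu^{(\lceil sN\rceil)},\qquad y^N(s)=\langle\zeta_{\lceil sN\rceil},\tilde r\rangle,\qquad G^N(s)=G_{\lceil sN\rceil}.$$
Along a subsequence, $\nu^N\rightharpoonup\nu$ in $L^2([s_0,1]\times\mathcal X)$ and $y^N\rightharpoonup y$ in $L^2([s_0,1])$. The maps $G^N$ take values in a compact subset of $C(\mathcal X)$ and satisfy
$$\|G^N(s)-G^N(t)\|_\infty\le\frac C{s_0}\Big(|s-t|+\frac1N\Big).$$
By Arzelà–Ascoli, we may assume that they converge uniformly to a $(C/s_0)$-Lipschitz map $G$.

Set $\psi(s,t)=\int G(t)\nu(s)-y(s)$. By (3), $\psi(\cdot,t)$ is the weak limit of the nonnegative functions $s\mapsto\langle\zeta_{\lceil sN\rceil},D_{\lceil tN\rceil}\rangle$. Using continuity in $t$, for almost every $s$ we have $\psi(s,t)\ge0$ for all $t$. Moreover,
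$$\int_{s_0}^1\psi(s,s)\,ds\le\limsup_N\Big(\frac CN\sum_{k\le N}\ell_k+\frac C{s_0N}\Big)=0 .$$
Thus, for almost every $s$, the function $\psi(s,\cdot)$ attains its minimum value $0$ at $s$.

As a Lipschitz map into the Hilbert space $L^2(\lambda)$, $G$ is differentiable almost everywhere and is the integral of its derivative. The first order condition gives $\int G'(s)\nu(s)=0$ for almost every $s$. Hence, for almost every $s$ and all $t\ge s$,
$$\psi(s,t)=\int_s^t\!\!\int G'(u)\,(\nu(s)-\nu(u))\,d\lambda\,du\le\frac C{s_0}\int_s^t\|\nu(s)-\nu(u)\|_{L^2}\,du .$$

Divide $[s_0,1]$ into intervals $[t_{j-1},t_j]$ of equal length $\delta$. Apply (8) between consecutive integers $\lceil t_jN\rceil$, sum, divide by $N$, and let $N\to\infty$. We obtain
$$
\begin{aligned}
\limsup_n E_n&\le s_0\max_{\mathcal S}E+\frac\Lambda\delta\sum_j\int_{t_{j-1}}^{t_j}\psi(s,t_j)\,ds\\
&\le s_0\max_{\mathcal S}E+\frac{C\Lambda}{s_0}\sup_{0\le u\le\delta}\int_{s_0}^{1-u}\|\nu(s+u)-\nu(s)\|_{L^2}\,ds .
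\end{aligned}
$$
The last term tends to $0$ with $\delta$, by continuity of translations. Letting $s_0\to0$ then proves that $e_n\to0$.

**Existence and the converse.** If $e_n\to0$, every limit point of $(\xi_n)$ is an equilibrium. Applying this to exact FP proves existence.

By uniqueness, $e_n\to0$ implies $\bar\mu^{(n)}\to\mu^*$, and hence $D_n\to D_{\mu^*}$ uniformly. It follows that $\frac1n\sum_{k\le n}\langle\zeta_k,D_{k-1}\rangle-E_n\to0$. By (5), the average learning error tends to $0$. ∎

### C. Instability of non-logarithmic couplings

We now work under the hypotheses of Theorem 3. For $m\in\mathcal D$, write
$$\langle f,g\rangle_m=\int fg\,m,\qquad H_m=\{\varphi\in C(\mathcal X):\langle\varphi,1\rangle_m=0\}.$$
For $\varphi\in H_m$, let $T_m\varphi\in H_m$ be the derivative $F'(m)[m\varphi]$ minus its mean under $m$. Monotonicity gives $\langle\varphi,T_m\varphi\rangle_m\ge0$.

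**Lemma 6.** *There are $m\in\mathcal D\setminus\{\bar\mu^{(0)}\}$, $\varphi_1\in H_m$ and $x,y\in\mathcal X$ such that*
$$(\varphi_1(x)-\varphi_1(y))\,(T_m\varphi_1(x)-T_m\varphi_1(y))<0, \tag{9}$$
*and $T_m$ is injective on a three-dimensional subspace of $H_m$ containing $\varphi_1$.*

*Proof.* Suppose that (9) never holds, for any $m\in\mathcal D$. Fix $m$ and $x\ne y$. The linear forms $\varphi\mapsto\varphi(x)-\varphi(y)$ and $\varphi\mapsto T_m\varphi(x)-T_m\varphi(y)$ have a nonnegative product, and the first is nonzero. So the second is $\beta_{xy}$ times the first, with $\beta_{xy}\ge0$.

For distinct $x,y,z$, the differences $\varphi(x)-\varphi(y)$ and $\varphi(y)-\varphi(z)$ can be prescribed freely. Adding the identities for these two pairs gives $\beta_{xy}=\beta_{yz}=\beta_{xz}$. All these numbers therefore have a common value $\beta(m)$.

Put $t_{xy}(m)=\log(m(x)/m(y))$. We have shown that
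$$d\big[F(m)(x)-F(m)(y)\big]=\beta(m)\,dt_{xy}(m).$$
The level sets of $t_{xy}$ are convex. Hence $F(m)(x)-F(m)(y)$ is a function of $t_{xy}(m)$, and so is its derivative $\beta(m)$. The same holds for $t_{xz}$. Since $(t_{xy},t_{xz})$ maps $\mathcal D$ onto $\mathbb R^2$, $\beta$ is constant.

Integrating gives $F(\mu)=\beta\log\mu+V+b(\mu)$, and strict monotonicity forces $\beta>0$. This contradicts the hypothesis on $F$. So (9) holds for some $m$ and $\varphi_1$.

Because $\mathcal X$ has at least four points, we can complete $v_1=m\varphi_1$ to three independent continuous functions $v_1,v_2,v_3$ of zero integral. For small $u$ in their span, the map $u\mapsto(\int F(m+u)v_i)_{i\le3}$ is $\mathcal C^1$. It is injective by strict monotonicity, and hence open by invariance of domain. By Sard's theorem, its regular points are dense.

Choose a small regular point $u$ with $m+u\ne\bar\mu^{(0)}$. Replace $m$ by $m+u$ and $\varphi_1$ by $v_1/(m+u)$. Inequality (9) persists by continuity. Regularity makes $T_m$ injective on the span of the functions $v_i/m$. ∎

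Fix this $m$. Call a continuous kernel $q$ on $\mathcal X^2$ *admissible* if $q>0$ and $\int q(x,\cdot)\,m=\int q(\cdot,x)\,m$ for all $x$. Define
$$Lf(x)=\int q(x,y)\,(f(x)-f(y))\,m(y)\,\lambda(dy).$$
The adjoint $L^*$ for $\langle\cdot,\cdot\rangle_m$ is given by the same formula with $q(y,x)$. Also put $g_0=F(\bar\mu^{(0)})-F(m)$, which is nonconstant by strict monotonicity.

**Lemma 7.** *There are an admissible $q$ and $\varphi_2\in H_m$ such that the matrix*
$$B_{ij}=-\langle\varphi_i,L\,T_m\varphi_j\rangle_m\qquad(i,j\in\{1,2\})$$
*has nonreal eigenvalues with positive real part, $B_{11}>0$, and $\langle\varphi_1,Lg_0\rangle_m\ne0$.*

*Proof.* Write $f_j=T_m\varphi_j$, and let $\Gamma(x,y)$ be the left side of (9). Its integral against $m\otimes m$ is $2\langle\varphi_1,f_1\rangle_m\ge0$, and its negative part $\Gamma^-$ is nonzero. So for some $t\ge0$, the symmetric kernel $q=1+t\,\Gamma^-$ satisfies
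$$\langle\varphi_1,Lf_1\rangle_m=\tfrac12\iint q\,\Gamma\;m\otimes m=0 .$$
In the subspace of Lemma 6, choose $\varphi_2$ independent of $\varphi_1$ with $\langle\varphi_2,Lf_1\rangle_m=0$. Then $B_{11}=B_{21}=0$.

The pairs $(\varphi_1,\varphi_2)$ and $(f_1,f_2)$ are each linearly independent. Let $(\varphi_i^*)$ and $(f_j^*)$ be their dual pairs in $H_m$. Adding $\sum c_{ij}\varphi_i^*(x)f_j^*(y)$ to $q$ adds $c_{ij}$ to $B_{ij}$. It preserves admissibility when the $c_{ij}$ are small.

First choose $c_{12}$ and $c_{21}$ so that $B_{12}B_{21}=-\omega^2$ with $\omega>0$. Then take $c_{11}=\varepsilon>0$, and replace $\varphi_2$ by $(\varepsilon/\omega)\varphi_2$. The trace and determinant of $B/\varepsilon$ both tend to $1$ as $\varepsilon\to0$, so its eigenvalues tend to $(1\pm i\sqrt3)/2$. Fix a small $\varepsilon$.

The conditions on $B$ are open. If $\langle\varphi_1,Lg_0\rangle_m=0$, add to $q$ a small nonzero multiple of $\varphi_1(x)\,(g_0(y)-\langle g_0,1\rangle_m)$. ∎

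### D. Proof of Theorem 3

**A planar estimate.** Let $\mathcal A$ be the closed unit disc. The eigenvalues of $B$ have positive real part, so there is a positive definite $Q$ with $QB+B^\top Q=2I$. Write $\|w\|=(w\cdot Qw)^{1/2}$, and let $|w|$ be the Euclidean norm. Choose $c_0>0$ such that $\|Bu\|\ge c_0$ and $1/\|u\|\ge2c_0$ whenever $|u|=1$. Set
$$Z=\{z\in\mathcal A:\|Bz\|\ge c_0\}.$$

For $z\in Z$ and $w=Bz$, we have
$$\frac{w\cdot QB(w/|w|)}{\|w\|}=\frac{|w|}{\|w\|}\ge2c_0 .$$
Also $|w|-z\cdot w>0$, since equality would make $z$ a real eigenvector of $B$. By compactness, there are $\tau\in(0,B_{11}/2]$ and $c_1>0$ such that $z\in Z$ and $|\sigma-Bz|\le\tau$ imply
$$|\sigma|>\tau,\qquad\frac{Bz\cdot QB(\sigma/|\sigma|)}{\|Bz\|}\ge c_0,\qquad|\sigma|-z\cdot\sigma\ge c_1. \tag{10}$$

**The environment.** For $a\in\mathcal A$, write $\varphi_a=a_1\varphi_1+a_2\varphi_2$. We will choose small constants $\theta$ and then $\eta$, both independent of $\gamma$, with $\theta\le1/\max q$.

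For a finite continuous partition of unity $(\chi_j)$ with nonzero members, define
$$Kf=\sum_j\chi_j\,\frac{\langle\chi_j,f\rangle_m}{\langle\chi_j,1\rangle_m}.$$
This Markov operator has a continuous density and is self-adjoint for $\langle\cdot,\cdot\rangle_m$. For each $f\in C(\mathcal X)$, $Kf\to f$ uniformly as the diameters of the supports tend to $0$. The partition is chosen last and may depend on $\gamma$. On a finite space one can take $K=I$.

Set
$$P=(I-(1-\gamma)\theta L)K,\qquad M=(I-P)(I-\gamma P)^{-1}.$$
The operator $P$ is Markov and leaves $m$ invariant. Its density is continuous and satisfies
$$P(x,y)\ge(1-\gamma)\,\theta\,(\min q)\,m(y).$$
Since $M=I-(1-\gamma)P(I-\gamma P)^{-1}$, its norm on $C(\mathcal X)$ is at most $2$. As the partition is refined, the Neumann series gives, for each $f\in C(\mathcal X)$,
$$\theta^{-1}Mf\longrightarrow L(I+\gamma\theta L)^{-1}f . \tag{11}$$
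The operator $(I+\gamma\theta L)^{-1}$ is Markov. Hence the limit operator in (11) differs from $L$ by at most $\theta\|L\|_{\mathrm{op}}^2$ in operator norm, uniformly in $\gamma$.

Let $P^*$ be the adjoint of $P$ for $\langle\cdot,\cdot\rangle_m$, and define
$$p(y|x,a)=P(x,y)+\eta\,m(y)\,\big[(I-P^*)\varphi_a\big](y),\qquad\tilde r(x,a)=F(m)(x)-\tfrac12\gamma\theta\eta^2\tau|a|^2 .$$
The second term of $p$ has zero integral. Moreover,
$$(I-P^*)\varphi_a=\varphi_a-K\varphi_a+(1-\gamma)\theta KL^*\varphi_a .$$
For a fine partition, this function is bounded by $C_1(1-\gamma)\theta$, where $C_1=1+\max_{a\in\mathcal A}\|L^*\varphi_a\|_\infty$. If $\eta C_1\le\frac12\min q$, then $p$ is a transition density with
$$p_-\ge\tfrac12(1-\gamma)\,\theta\,\min q\,\min m .$$

The operator $P$ sends a density $mf$ to $mP^*f$. Hence the invariant density of the constant action $a$ is
$$\mu_a=m(1+\eta\varphi_a).$$

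**Best responses.** Given a belief $\mu$, put
$$g=F(\mu)-F(m),\qquad W=-(I-\gamma P)^{-1}g,\qquad\sigma_i(\mu)=-\frac{\langle\varphi_i,Mg\rangle_m}{\theta\eta}.$$
Direct substitution gives
$$\tilde r(x,a)-F(\mu)(x)+\gamma\int p(\cdot|x,a)W=W(x)+\gamma\theta\eta^2\Big(a\cdot\sigma(\mu)-\frac\tau2|a|^2\Big). \tag{12}$$
Thus $W$ solves the Bellman equation up to an additive constant. In every state, the unique optimal action is
$$a(\mu)=\frac{\sigma(\mu)}{\max(\tau,|\sigma(\mu)|)} .$$
An exact best response plays this action $\lambda$-almost everywhere, so its invariant density is $\mu_{a(\mu)}$.

**Choice of the parameters.** Uniformly in $z\in\mathcal A$, we have $F(\mu_z)-F(m)=\eta T_m\varphi_z+o(\eta)$ up to a constant function, which $M$ annihilates. So $\sigma(\mu_z)-Bz$ is the sum of three errors:

- a term $O(\theta)$, from replacing the limit operator in (11) by $L$;
- a term $o(\eta)/(\theta\eta)$, from the linearization of $F$;
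- a term that vanishes as the partition is refined, by (11).

The first two bounds are uniform in $\gamma$. By the same use of (11), a small $\theta$ and a fine partition give $|\sigma_1(\bar\mu^{(0)})|\ge|\langle\varphi_1,Lg_0\rangle_m|/(2\eta)$. Choosing $\theta$, then $\eta$, then the partition, we obtain
$$|\sigma(\mu_z)-Bz|\le\tau\quad\text{for all }z\in\mathcal A,\qquad|\sigma(\bar\mu^{(0)})|>\tau. \tag{13}$$

**Non-convergence.** Let $a^{(n)}$ be the $n$-th response of exact FP, and put $z_n=\frac1n\sum_{k\le n}a^{(k)}$. Then $\bar\mu^{(n)}=\mu_{z_n}$ for $n\ge1$.

By (13), $|a^{(1)}|=1$, so $z_1\in Z$. Suppose that $z_n\in Z$. By (10) and (13), $a^{(n+1)}=\sigma(\mu_{z_n})/|\sigma(\mu_{z_n})|$. The Cauchy–Schwarz inequality for $Q$ and (10) then give
$$(n+1)\|Bz_{n+1}\|\ge n\|Bz_n\|+\frac{Bz_n\cdot QBa^{(n+1)}}{\|Bz_n\|}\ge(n+1)c_0 .$$
By induction, $z_n\in Z$ and $|a^{(n)}|=1$ for all $n\ge1$. All responses therefore pay the same action cost. By (12) and (10),
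$$(1-\gamma)e_n=\gamma\theta\eta^2\big(|\sigma(\mu_{z_n})|-z_n\cdot\sigma(\mu_{z_n})\big)\ge\gamma\,\theta\eta^2c_1 .$$

The equilibrium densities are the $\mu_z$ with $z=a(\mu_z)$. These points $z$ form a compact set, which is disjoint from $Z$ by (10). Since $z\mapsto\mu_z$ is affine and injective, the beliefs stay a positive distance away from all equilibrium densities. This proves part 1, with
$$c=\min\Big(\theta\eta^2c_1,\ \tfrac12\theta\min q\,\min m\Big).$$

**Non-uniqueness.** Restrict the actions to $[-1,1]\times\{0\}$. By (12), the first coordinate of the optimal action is the projection of $\sigma_1(\mu)/\tau$ onto $[-1,1]$. We have $\sigma(m)=0$, and (13) gives
$$\pm\,\sigma_1(\mu_{(\pm1,0)})\ge B_{11}-\tau\ge\tau .$$
Hence $m$, $\mu_{(1,0)}$ and $\mu_{(-1,0)}$ are three distinct stationary equilibrium densities. This proves part 2. ∎
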